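# REDUCTION OF HIGHER ORDER DUALITY TO THIRD ORDER FOR AFFINE INVARIANT CONES OF SMOOTH CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether raising the order of Mangasarian's dual enlarges the range of problems to which it applies. The problem functions are taken from a convex cone of smooth convex functions on $\mathbb R^n$ that contains the affine functions and is invariant under affine changes of variables. Suppose that derivatives up to some fixed order, evaluated at a single point, certify a lower bound whenever that point is close enough to a nondegenerate minimizer. We prove that derivatives up to the third order then do so too, and that two orders are not always enough. An explicit third order dual is given, with weak, direct and converse duality theorems and no inclusion condition. For such cones we also determine the exact exponent of accuracy of the best dual of each order.

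## 1. INTRODUCTION

Let $f$ and the components of $g=(g_1,\dots,g_m)$ be smooth convex functions on $\mathbb R^n$, and let $L(x,u)=f(x)+ug(x)$. With the program

**1.1** $$\underset{x}{\text{minimize}}\ \{f(x)\mid g(x)\le 0\}$$

Mangasarian [6] associated the second order dual

**1.2** $$\underset{x,p,u}{\text{maximize}}\ \{L(x,u)-\tfrac12\,p\nabla^2L(x,u)p\mid \nabla L(x,u)+p\nabla^2L(x,u)=0,\ u\ge0\}$$

where derivatives are taken with respect to $x$. The choice $p=0$ gives Wolfe's dual [14], in which $x$ must minimize $L(\cdot,u)$ exactly. Problem 1.2 also accepts inexact minimizers. In exchange, its weak duality theorem needs an inclusion condition, which involves the primal point and so cannot in general be checked from the dual point alone. Mangasarian went on to define higher order duals by allowing approximations other than quadratic ones. Our question is whether, once the inclusion condition is dropped, each increase in order makes duality available for more problems.

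The construction of 1.2 forms nonnegative combinations of the problem functions, and it is unaffected by affine changes of variables. This suggests the following setting.

**1.3 Definition** A *class* is a set $\mathcal C$ of infinitely differentiable convex functions on all of $\mathbb R^n$ which contains every affine function and at least one other function, and which is closed under nonnegative linear combinations and under the substitutions $f(x)\mapsto f(Ax+b)$ with $A$ nonsingular. ∎

Fix a class $\mathcal C$. Say that $F$ *agrees with $f$ to order $k$ at $x$* if the two functions have the same Taylor polynomial of degree $k$ there. For $f\in\mathcal C$ put

**1.4** $$B_k(f,x)=\inf\{F(y)\mid y\in\mathbb R^n,\ F\in\mathcal C,\ F\text{ agrees with }f\text{ to order }k\text{ at }x\}$$

Then $B_k(f,x)\le B_{k+1}(f,x)\le\inf f$. Any lower bound on the infimum that is valid throughout $\mathcal C$ and is computed from this Taylor polynomial is at most $B_k(f,x)$. Hence, for programs whose functions lie in $\mathcal C$, the best dual built from $k$ derivatives of the Lagrangian at one point is

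**1.5** $$\underset{x,u}{\text{maximize}}\ \{B_k(L(\cdot,u),x)\mid u\ge0\}$$

where the value $-\infty$ marks an infeasible point. For $k=1$ this is Wolfe's dual. We want to know when 1.5, like 1.2, accepts inexact minimizers. Call a minimizer *nondegenerate* if the Hessian there is positive definite.

**1.6 Definition** The class $\mathcal C$ *has a dual of order $k$* if, whenever $\bar x$ is a nondegenerate minimizer of some $f\in\mathcal C$, the bound $B_k(f,x)$ is finite for all $x$ near $\bar x$. ∎

No formula, continuity or accuracy is demanded. Since $m=0$ is allowed in 1.1, our negative results also apply to duals that use the derivatives of $f$ and $g$ separately.

The main result, theorem 3.1, is that *a class with a dual of any order has a dual of order three*. So there are exactly three kinds of classes. Some have a second order dual, such as the convex polynomials of bounded degree. Some need the third order, such as the exponential sums of geometric programming. The rest have no dual of any order, such as every class containing the logistic loss. Orders above three can improve accuracy, and theorem 3.12 gives the exact exponent.

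Earlier work supplies sufficient conditions for lower bounds of this type. Mond [7] replaced the inclusion condition by an inequality on the problem functions. This approach was extended to higher order duals in [8,9], and Zălinescu [15] showed that many of the second order hypotheses in this literature have simple intrinsic descriptions. Weighted quadratic minorants appear as relative convexity in [4,3]. Ahmadi, Chaudhry and Zhang [1] established such a minorant for convex polynomials; it is applied in [11], and the underlying integral inequality is made sharp in [13]. Self-concordance [10,2] gives lower bounds from a known constant that controls third derivatives at all points. Smale [12] uses data at one point only, but needs derivatives of all orders. Definition 1.6 allows neither infinitely many derivatives nor constants that depend on the individual problem. We know of no earlier result that bounds the order needed or characterizes the classes for which some order works.

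Section 2 identifies the best second order dual. Section 3 contains the reduction theorem, the third order dual and the accuracy theorem. Proofs are deferred to Section 4. We write

$$\nabla^jf(x)p^j=\frac{d^j}{dt^j}f(x+tp)\Big|_{t=0},\qquad R_f(x,p)=f(x+p)-f(x)-\nabla f(x)p$$

and we say that an inequality holds *on $\mathcal C$* if it holds for all $f\in\mathcal C$ and all $x,p\in\mathbb R^n$.

## 2. SECOND ORDER DUALITY

Second order duality for a class is governed by one number. Let $\alpha_0$ be the largest constant for which

**2.1** $$R_f(x,p)\ge\alpha_0\,\nabla^2f(x)p^2\quad\text{on }\mathcal C$$

Convexity and Taylor's theorem give $0\le\alpha_0\le\frac12$.

**2.2 Best Second Order Dual Theorem** Let $\mathcal C$ be a class, let $f\in\mathcal C$, and let $\nabla^2f(x)$ be positive definite. Then

**2.3** $$B_2(f,x)=f(x)+\inf_p\{\nabla f(x)p+\alpha_0\nabla^2f(x)p^2\}$$

Consequently $\mathcal C$ has a dual of order two if and only if $\alpha_0>0$. Moreover, $\alpha_0=\frac12$ if and only if all members of $\mathcal C$ are polynomials of degree at most two. ∎

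That 2.1 yields a lower bound is familiar [4,3,1]. The point of 2.3 is that no other use of second derivatives does better. Where the Hessian is nonsingular, the best second order dual is Wolfe's if $\alpha_0=0$. Otherwise it is 1.2 with the coefficient $\frac12$ replaced by $1/(4\alpha_0)$. In particular, 1.2 itself satisfies weak duality throughout a class only when the class consists of quadratics.

## 3. HIGHER ORDER DUALITY

We now allow any finite number of derivatives.

**3.1 Reduction Theorem** For a class $\mathcal C$ the following are equivalent.

(a) $\mathcal C$ has a dual of order $k$ for some $k$.

(b) $\mathcal C$ has a dual of order three.

(c) There are constants $\alpha>0$ and $\beta\ge0$ such that

**3.2** $$R_f(x,p)\ge\alpha\,\nabla^2f(x)p^2+\beta\,\nabla^3f(x)p^3\quad\text{on }\mathcal C\qquad∎$$

Under (c) a third order dual can be written down explicitly. Put $\|z\|_L=(\nabla^2L(x,u)z^2)^{1/2}$ and consider

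**3.3** $$\underset{x,p,u}{\text{maximize}}\ \Big\{L(x,u)-\frac1{3\alpha}\|p\|_L^2\ \Big|\ \nabla L(x,u)+p\nabla^2L(x,u)=0,\ u\ge0,\ \text{and 3.4}\Big\}$$

where the last constraint is

**3.4** $$4\beta\,\|p\|_L\,\nabla^3L(x,u)z^3\le\alpha^2\|z\|_L^3\quad\text{for all }z\in\mathbb R^n$$

Condition 3.4 takes the place of the inclusion condition, and it refers to the dual point only. It holds when $p=0$. If the Hessian is nonsingular, it holds for all small $p$ and can be verified from any upper bound on the norm of the cubic form. One such bound is the Euclidean norm of the array of third derivatives, in coordinates that make the Hessian the identity.

In the next three theorems, $f,g_1,\dots,g_m$ belong to a class satisfying 3.2 with $\alpha>0$ and $\beta\ge0$.

**3.5 Weak Duality Theorem** If $y$ is feasible for 1.1 and $(x,p,u)$ is feasible for 3.3, then

$$f(y)\ge L(x,u)-\frac1{3\alpha}\|p\|_L^2\qquad∎$$

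**3.6 Duality Theorem** If $\bar x$ solves 1.1 and a constraint qualification holds there, then for some $\bar u$ the point $(\bar x,0,\bar u)$ is a global solution of 3.3, and the optimal values coincide. ∎

**3.7 Converse Duality Theorem** If $(\bar x,\bar p,\bar u)$ is a global solution of 3.3 and $\nabla^2L(\bar x,\bar u)$ is nonsingular, then $\bar p=0$, the point $\bar x$ solves 1.1, and the optimal values coincide. ∎

Problem 3.3 is simple but need not be the best third order dual. When there is no second order dual, the best one is determined by a single function of one variable,

**3.8** $$\psi(s)=\inf\{R_f(x,p)\mid f\in\mathcal C,\ x,p\in\mathbb R^n,\ \nabla^2f(x)p^2=1,\ \nabla^3f(x)p^3=s\}$$

**3.9 Best Third Order Dual Theorem** Let $\mathcal C$ be a class with $\alpha_0=0$. Then $\psi$ is finite and convex on $\mathbb R$. If $f\in\mathcal C$ and $\nabla^2f(x)$ is positive definite, then

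**3.10** $$B_3(f,x)=f(x)+\inf_{p\ne0}\Big\{\nabla f(x)p+\big(\nabla^2f(x)p^2\big)\,\psi\Big(\frac{\nabla^3f(x)p^3}{\nabla^2f(x)p^2}\Big)\Big\}$$

If in addition condition (c) of theorem 3.1 fails, then $\psi(s)=0$ for $s\le0$, and at every such $x$ we have $B_k(f,x)=B_3(f,x)$ for all $k\ge3$. In that case $B_k(f,x)=-\infty$ for all $k$ whenever some $v$ satisfies $\nabla f(x)v<0$ and $\nabla^3f(x)v^3\le0$. ∎

If $\nabla f(x)\ne0$, such a $v$ exists unless the cubic form $\nabla^3f(x)v^3$ is nonzero and vanishes on the whole hyperplane $\nabla f(x)v=0$. For $n\ge2$ this is an exceptional situation. Outside it, one finite value of one $B_k$, at one nonstationary point with positive definite Hessian, already forces 3.2 on the entire class.

**3.11 Examples**

(i) The convex polynomials of degree at most $N$, where $N\ge2$, have $\alpha_0>0$ [1, proof of Lemma 5]. They have a dual of order two.

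(ii) Consider the finite sums $\sum w_i\exp(a_ix)$ with $w_i\ge0$, plus affine functions. Here $\alpha_0=0$, because $e^{-t}-1+t=o(t^2)$ as $t\to+\infty$. Fourth derivatives along lines are nonnegative, so 3.2 holds with $\alpha=\frac12$ and $\beta=\frac16$. The least order is therefore three. In 3.10 we have

$$\psi(s)=\int_0^1(1-t)e^{st}\,dt=\frac{e^s-1-s}{s^2}$$

Indeed, a single exponential attains this value for $s\neq0$, sums do no better by Jensen's inequality, and $\psi$ is continuous.

(iii) Adding 3.2 for $p$ and for $-p$ shows that every nonaffine member of the class grows at least quadratically along some line. Hence a class containing $\log(1+\exp x_1)$ or $(1+\|x\|^2)^{1/2}$ has no dual of any order.

(iv) Closure under addition, which the Lagrangian requires, cannot be omitted from theorem 3.1. Let $n=1$ and $k\ge3$. Take the affine functions together with all $f$ such that $f''=\exp P$ for a polynomial $P$ of degree at most $k-2$. This family is closed under positive multiples, addition of affine functions and affine substitutions. Each member is determined by its derivatives through order $k$ at one point. Now suppose $f'(x)<0$. Replacing $P(t)$ by $P(t)-M(t-x)^{k-2}$, with $f(x)$ and $f'(x)$ fixed, preserves the derivatives at $x$ through order $k-1$. For large $M$ it makes $\int_x^\infty f''<|f'(x)|$, so that $f$ becomes unbounded below. The least order for this family is thus exactly $k$. ∎

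It remains to see what is gained from orders above three. If all members of $\mathcal C$ are polynomials of degree at most $k$, then $B_k(f,x)=\inf f$. All other cases are covered by our last result.

**3.12 Accuracy Theorem** Let the class $\mathcal C$ have a dual of order $k\ge2$, and suppose that some member is not a polynomial of degree at most $k$. Let $d$ be the largest integer with $2\le d\le k+1$ such that

**3.13** $$\nabla^df(x)p^d\ge0\quad\text{on }\mathcal C$$

Then $d$ is even, and for every $f\in\mathcal C$ with a nondegenerate minimizer $\bar x$,

**3.14** $$0\le f(\bar x)-B_k(f,x)=O(\|x-\bar x\|^d)\quad\text{as }x\to\bar x$$

For at least one such $f$, the $O$ cannot be replaced by $o$. ∎

Thus the best exponent is never odd or fractional, and it exceeds two only if some higher even derivative is nonnegative throughout the class. For the exponential sums of example (ii), orders three and four give the exponent four, orders five and six give the exponent six, and so on.

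## 4. PROOFS

The arguments rest on two lemmas. The first reduces a linear inequality of any order to one of order at most three.

**4.1 Lemma** Let $\sigma\ge0$ and $c_2,\dots,c_k$ be constants such that

**4.2** $$\sum_{j=2}^kc_j\nabla^jf(x)p^j\le\sigma R_f(x,p)\quad\text{on }\mathcal C$$

(i) If $k=3$ and $c_3<0$, then $\alpha_0>0$.

(ii) If $k\ge4$ and $c_k\ne0$, then condition (c) of theorem 3.1 holds.

*Proof:* Fix $f,x,p$ and put $\rho(t)=R_f(x,tp)$. This function is convex with $\rho(0)=\rho'(0)=0$, so $\rho'\ge0$ and $0\le\rho\le\rho(1)$ on $[0,1]$. Apply 4.2 at the point $x+sp$ with the increment $p/2$. With $\gamma_j=2^{-j}c_j$, this gives

$$\sum_{j=2}^k\gamma_j\rho^{(j)}(s)\le\sigma\big(\rho(s+\tfrac12)-\rho(s)-\tfrac12\rho'(s)\big)\le\sigma\rho(1),\qquad0\le s\le\tfrac12$$

Let $w\ge0$ be a smooth function on $[0,\frac12]$ that vanishes near $\frac12$. Since $\rho(0)=\rho'(0)=0$, repeated integration by parts gives

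$$\int_0^{1/2}w\rho^{(j)}=\sum_{i=2}^{j-1}(-1)^{j-i}w^{(j-1-i)}(0)\,\rho^{(i)}(0)+(-1)^j\int_0^{1/2}w^{(j)}\rho$$

Multiplying the preceding inequality by $w$ and integrating, we obtain

**4.3** $$\sum_{i=2}^{k-1}b_i\nabla^if(x)p^i\le C\,R_f(x,p),\qquad b_i=\sum_{j=i+1}^k(-1)^{j-i}\gamma_j\,w^{(j-1-i)}(0)$$

where $C=1+\sigma\int w+\sum_j|\gamma_j|\int|w^{(j)}|$. The numbers $b_i$ and $C$ do not depend on $f,x,p$.

In case (i) take $w(0)=1$. Then $b_2=-\gamma_3>0$, so $\alpha_0\ge b_2/C>0$.

In case (ii) take

$$w(s)=\Big(\frac{s^{k-4}}{(k-4)!}+\mu\frac{s^{k-3}}{(k-3)!}\Big)\chi(s)$$

where $\chi\ge0$ is smooth, equals one near $0$ and vanishes near $\frac12$. Then $b_i=0$ for $i\ge4$, and $b_2=(-1)^k(\gamma_k\mu-\gamma_{k-1})$. Choose $\mu$ so that $b_2=1$. Whatever the sign of $\mu$, we have $w\ge0$ once the support of $\chi$ is short enough. Now 4.3 reads

$$\nabla^2f(x)p^2+b_3\nabla^3f(x)p^3\le C\,R_f(x,p)\quad\text{on }\mathcal C$$

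If $b_3\ge0$, division by $C$ gives 3.2. If $b_3<0$, part (i) gives $\alpha_0>0$, and 3.2 holds with $\beta=0$. Q.E.D.

The second lemma produces inequalities of the form 4.2 from arbitrary lower bounds. Let $V_k$ be the space of polynomials in $z\in\mathbb R^n$ spanned by the forms of degrees $2,\dots,k$. Let $J_kf(x)\in V_k$ be the polynomial $\sum_{j=2}^k\nabla^jf(x)z^j/j!$. For $P\in V_k$ and $v\ne0$ put

$$E_k(P,v)=\inf\{R_F(0,v)\mid F\in\mathcal C,\ J_kF(0)=P\}$$

with $\inf\emptyset=+\infty$. A class is closed under translations and under addition of affine functions. Therefore

**4.4** $$B_k(f,x)=f(x)+\inf_{v\ne0}\{\nabla f(x)v+E_k(J_kf(x),v)\}$$

**4.5 Lemma** Let $r$ be a real number with $r\le E_k(P,v)$. Then there are a linear functional $\ell$ on $V_k$ and a number $\sigma\ge0$, not both zero, such that $\ell(P)\ge\sigma r$ and such that, for every $a\in\mathbb R^n$ with $av=1$, inequality 4.2 holds with the coefficients

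$$c_j(a)=\ell\big((az)^j\big)/j!$$

*Proof:* The set $\{(J_kF(0),s)\mid F\in\mathcal C,\ s>R_F(0,v)\}$ is a nonempty convex subset of the finite dimensional space $V_k\times\mathbb R$. It is closed under positive multiples and does not contain $(P,r)$. By the separation theorem there is $(\ell,\sigma)\ne0$ with

$$\ell(J_kF(0))-\sigma s\le0\le\ell(P)-\sigma r$$

for all $F\in\mathcal C$ and $s>R_F(0,v)$. Letting $s\to\infty$ shows that $\sigma\ge0$. Letting $s$ decrease shows that $\ell(J_kF(0))\le\sigma R_F(0,v)$.

Given $f,x,p$, apply this to $F(z)=f(x+(az)p+\varepsilon z)$. The substitution is nonsingular for small $\varepsilon>0$, so $F\in\mathcal C$. As $\varepsilon\to0$, the polynomial $J_kF(0)$ tends to $\sum_j(\nabla^jf(x)p^j)(az)^j/j!$, and $R_F(0,v)$ tends to $R_f(x,p)$. This gives 4.2. Q.E.D.

We shall also use three elementary facts.

**4.6** The powers $(az)^j$ with $av=1$ span the forms of degree $j$. Indeed, a functional that annihilates them annihilates every $(az)^j$, by homogeneity and continuity. Comparing coefficients in $a$ shows that it annihilates every monomial of degree $j$.

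**4.7** If $c_2(a)\le\kappa$ whenever $av=1$, then $\ell(Q)\le2\kappa Q(v)$ for every positive semidefinite quadratic form $Q$. This holds for $Q=(az)^2$ by homogeneity and continuity, and in general by summation. Suppose further that $\kappa=0$ and that $\ell(Q)\ge0$ for one positive definite $Q$. Then the restriction of $\ell$ to quadratic forms has a local maximum at $Q$, and so it is zero.

**4.8** Every class has a member with a nondegenerate minimizer at $0$. Translate a nonaffine member so that its Hessian at $0$ is nonzero. A sum of $n$ suitably rotated copies has a positive definite Hessian at $0$, and it remains to subtract a linear function.

**Proof of Theorem 2.2** Let $P$ be a positive definite quadratic form and let $v\ne0$. By 2.1, $E_2(P,v)\ge2\alpha_0P(v)$. Suppose that $2\alpha_0P(v)<r\le E_2(P,v)$, and take $\ell,\sigma$ from lemma 4.5. Since $\alpha_0$ is the infimum of the ratios $R_f(x,p)/\nabla^2f(x)p^2$ with positive denominator, 4.2 gives $c_2(a)\le\sigma\alpha_0$. By 4.7,

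$$\sigma r\le\ell(P)\le2\sigma\alpha_0P(v)$$

This forces $\sigma=0$, and then 4.7 gives $\ell=0$, a contradiction. Hence $E_2(P,v)=2\alpha_0P(v)$, and 2.3 follows from 4.4.

If $\nabla f(x)\ne0$, the right side of 2.3 is finite exactly when $\alpha_0>0$. Together with 4.8, this proves the second assertion.

If $\alpha_0=\frac12$, replace $p$ by $tp$ in 2.1 and let $t\downarrow0$ to get $\nabla^3f(x)p^3\ge0$ on $\mathcal C$. This form is odd in $p$, so it vanishes, and every member has degree at most two. The converse is immediate. Q.E.D.

**Proof of Theorem 3.5** Put $\lambda=\|p\|_L$. We show that

**4.9** $$L(x+z,u)\ge L(x,u)-\frac{8\lambda^2}{27\alpha}\quad\text{for all }z$$

If $\lambda=0$, then $p\nabla^2L(x,u)=0$. Hence $\nabla L(x,u)=0$, and 4.9 follows from convexity.

Let $\lambda>0$ and put $r=\|z\|_L$. The equality constraint and the Cauchy-Schwarz inequality give $\nabla L(x,u)z\ge-\lambda r$. Condition 3.4, applied to $-z$, gives $\beta\nabla^3L(x,u)z^3\ge-\alpha^2r^3/(4\lambda)$. Since $L(\cdot,u)\in\mathcal C$, inequality 3.2 yields

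$$L(x+z,u)-L(x,u)\ge-\lambda r+\alpha r^2-\frac{\alpha^2r^3}{4\lambda}=-\lambda r\Big(1-\frac{\alpha r}{2\lambda}\Big)^2$$

On $0\le r\le2\lambda/\alpha$ the right side has the minimum $-8\lambda^2/(27\alpha)$, and it is zero at $r=2\lambda/\alpha$. Convexity along rays from $x$ then gives

**4.10** $$L(x+z,u)\ge L(x,u)\quad\text{whenever }\|z\|_L\ge2\lambda/\alpha$$

This proves 4.9. The theorem follows because $f(y)\ge L(y,u)$ and $\frac8{27}<\frac13$. Q.E.D.

**Proof of Theorem 3.6** The Kuhn-Tucker theorem [5] provides $\bar u\ge0$ with $\nabla L(\bar x,\bar u)=0$ and $\bar ug(\bar x)=0$. So $(\bar x,0,\bar u)$ is feasible for 3.3 with objective value $f(\bar x)$. By theorem 3.5 no feasible point has a larger value. Q.E.D.

**Proof of Theorem 3.7** Suppose $\bar p\ne0$. Then $\lambda=\|\bar p\|_L>0$ and the ellipsoid $\|z\|_L\le2\lambda/\alpha$ is compact. By 4.10, $L(\cdot,\bar u)$ attains its minimum at some $\hat x$. The point $(\hat x,0,\bar u)$ is feasible for 3.3. By 4.9 and $\frac8{27}<\frac13$, its objective value exceeds that of $(\bar x,\bar p,\bar u)$, which is impossible. Hence $\bar p=0$ and $\nabla L(\bar x,\bar u)=0$.

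The rest is the classical argument for Wolfe's dual. The implicit function theorem gives a smooth $x(u)$ near $\bar u$ with $x(\bar u)=\bar x$ and $\nabla L(x(u),u)=0$. The points $(x(u),0,u)$ with $u\ge0$ are feasible, so $\bar u$ is a local maximizer of $L(x(u),u)$ subject to $u\ge0$. The gradient of this function at $\bar u$ is $g(\bar x)$. Thus $g(\bar x)\le0$ and $\bar ug(\bar x)=0$. So $\bar x$ is feasible with $f(\bar x)=L(\bar x,\bar u)$, and it is optimal by theorem 3.5. Q.E.D.

**Proof of Theorem 3.9** Note first that $\nabla^2f(x)p^2=0$ implies $\nabla^3f(x)p^3=0$, because the nonnegative function $t\mapsto\nabla^2f(x+tp)p^2$ then has a minimum at $0$.

Since $\alpha_0\ne\frac12$, some triple $f,x,p$ has $\nabla^3f(x)p^3\ne0$, and hence $\nabla^2f(x)p^2>0$. Multiplying $p$ by nonzero numbers and rescaling $f$ shows that $\psi(s)<\infty$ for all $s\ne0$. Every triple occurring in 3.8 can be brought to $x=0$, $p=e_1=(1,0,\dots,0)$ by an affine change of variables. Taking convex combinations of the resulting functions shows that $\psi$ is convex. It is therefore finite at $0$ as well, and it is clearly nonnegative.

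Now let $k=3$, or let $k\ge4$ and suppose that (c) fails. Let $P=P_2+\dots+P_k$ be any element of $V_k$, with $P_j$ of degree $j$ and $P_2$ positive definite. For $v\ne0$ put $H=2P_2(v)$, $T=6P_3(v)$ and $s_0=T/H$. We claim that

**4.11** $$E_k(P,v)=H\psi(s_0)$$

The inequality $\ge$ follows from 3.8. Suppose that $H\psi(s_0)<r\le E_k(P,v)$, and take $\ell,\sigma$ from lemma 4.5.

If $k\ge4$, then $c_j(a)=0$ for all $j\ge4$ and all $a$ with $av=1$. Otherwise lemma 4.1(ii), applied with the largest $j$ such that $c_j(a)\neq0$, would give (c). By 4.6, $\ell$ vanishes on the forms of degree at least four. In both cases, therefore, 4.2 and 3.8 give

**4.12** $$c_2(a)+c_3(a)s\le\sigma\psi(s)\quad\text{for all }s\in\mathbb R\text{ and all }a\text{ with }av=1$$

By lemma 4.1(i) and $\alpha_0=0$, we have $c_3(a)\ge0$ on the hyperplane $av=1$. Choose $M$ with $|c_2(a)|\le M\|a\|^2$. On this hyperplane 4.12 gives

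$$0\le c_3(a)\le\frac{\sigma\psi(s)+M\|a\|^2}{s}\quad\text{for every }s>0$$

Since $s$ may be taken arbitrarily large, the restriction of $c_3$ to the hyperplane is a polynomial of growth $o(\|a\|^2)$. It is therefore affine, and being nonnegative it is a constant $b$. (For $n=1$ the hyperplane is a single point.) By 4.6, $\ell(P_3)=6bP_3(v)=bT$. By 4.12 and 4.7, $\ell(P_2)\le(\sigma\psi(s_0)-bs_0)H$. Hence

$$\sigma r\le\ell(P)\le\sigma H\psi(s_0)$$

and so $\sigma=0$. Now 4.12 forces $b=0$ and $c_2(a)\le0$. Since $\ell(P_2)=\ell(P)\ge0$, fact 4.7 gives $\ell=0$, a contradiction. This proves 4.11. By 4.4 we obtain 3.10, and also $B_k(f,x)=B_3(f,x)$ when (c) fails.

Finally suppose that (c) fails, and let $s\le0$. Let $t\mapsto\alpha+\beta t$ be a line supporting $\psi$ at $s$. By 3.8 and the first sentence of this proof, inequality 3.2 holds with these real numbers $\alpha,\beta$. Lemma 4.1(i) gives $\beta\ge0$, and the failure of (c) then gives $\alpha\le0$. Thus $\psi(s)=\alpha+\beta s\le0$, that is, $\psi(s)=0$. The last assertion of the theorem follows by putting $p=tv$ in 3.10 and letting $t\to+\infty$. Q.E.D.

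**Proof of Theorem 3.1** Clearly (b) implies (a).

Assume (c), and let $\bar x$ be a nondegenerate minimizer of $f\in\mathcal C$. For $x$ near $\bar x$, the vector $p=-\nabla f(x)\nabla^2f(x)^{-1}$ is $O(\|x-\bar x\|)$. The Hessians there are uniformly positive definite and the third derivatives are bounded. So $(x,p)$ is feasible for 3.3 with $m=0$ once $x$ is close enough to $\bar x$. Feasibility and the objective value depend only on derivatives through order three at $x$. Applying theorem 3.5 to every $F\in\mathcal C$ that agrees with $f$ to that order, we get

**4.13** $$B_3(f,x)\ge f(x)-\frac1{3\alpha}\nabla^2f(x)p^2\ge f(\bar x)-O(\|x-\bar x\|^2)$$

Thus (c) implies (b).

Assume that (c) fails. Then $\alpha_0=0$. The value in 4.11 is finite, so there is $f\in\mathcal C$ with $J_3f(0)=\frac12\|z\|^2+z_1^3$. We may take $\nabla f(0)=0$, which makes $0$ a nondegenerate minimizer. For small $t>0$, the point $x=te_1$ has a positive definite Hessian, and $v=-e_1$ satisfies $\nabla f(x)v<0$ and $\nabla^3f(x)v^3<0$. By theorem 3.9, $B_k(f,te_1)=-\infty$ for every $k$. Thus (a) fails. Q.E.D.

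**Proof of Theorem 3.12** If $d$ were odd, 3.13 would force all derivatives of order $d$ to vanish. Every member would then be a polynomial of degree at most $k$. So $d$ is even.

*The upper estimate.* For $d=2$, estimate 3.14 follows from 2.3 if $k=2$, and from theorem 3.1 and 4.13 if $k\ge3$.

Let $d\ge4$ and put $\delta=\|x-\bar x\|>0$. Choose $0<\mu<M$ such that $\mu\|y-\bar x\|^2\le f(y)-f(\bar x)\le M\|y-\bar x\|^2$ near $\bar x$, and choose $K>1$ with $\mu K^2>M$. Let $F\in\mathcal C$ agree with $f$ to order $k$ at $x$. By 3.13, $F$ lies above its Taylor polynomial of degree $d-1$ at $x$. Since $d-1\le k$, this is also the Taylor polynomial of $f$. Hence, for small $\delta$,

$$F(y)\ge f(y)-C\delta^d\quad\text{for }\|y-\bar x\|\le K\delta$$

with $C$ independent of $F$ and $x$. On the boundary of this ball, for small $\delta$,

$$F(y)\ge f(\bar x)+\mu K^2\delta^2-C\delta^d>f(x)=F(x)$$

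The point $x$ is inside the ball, so by convexity $F\ge F(x)$ outside it. Thus $\inf F\ge f(\bar x)-C\delta^d$, which proves 3.14.

*A function for the lower estimate.* Let $\mathcal J=\{J_{k+1}F(0)\mid F\in\mathcal C\}$, a convex cone, and let $W$ be its linear span, equipped with any norm. The space $W$ is invariant under the substitutions $z\mapsto tz$, so it contains the homogeneous parts of each of its elements.

Take a member of $\mathcal C$ that gives an interior point of $\mathcal J$ relative to $W$. Add the function of 4.8 and subtract a linear function. We obtain $f\in\mathcal C$ with the nondegenerate minimizer $0$, such that $P=J_{k+1}f(0)$ is still a relative interior point. Choose $\eta>0$ and $f_1,\dots,f_N\in\mathcal C$ such that the convex hull of the $J_{k+1}f_i(0)$ contains the ball in $W$ of radius $2\eta$ about $P$.

For small $x$, the polynomial $J_{k+1}f(x)$ lies in $W$ within distance $\eta$ of $P$. So for every $Q\in W$ with $\|Q\|\le\eta$ there is a function $F_{x,Q}\in\mathcal C$ whose Taylor polynomial of degree $k+1$ at $x$ is that of $f$ minus $Q$. We may take it to be a convex combination of the $f_i(\cdot-x)$ plus an affine function. The derivatives of order $k+2$ of $f,f_1,\dots,f_N$ are bounded near $0$. Therefore, uniformly in $Q$,

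**4.14** $$F_{x,Q}(0)=f(0)-Q(-x)+O(\|x\|^{k+2})$$

*The case $d=k+1$.* By hypothesis and 3.13, there are $\varphi\in\mathcal C$ and $v$ with $\nabla^{k+1}\varphi(0)v^{k+1}>0$. Let $Q\in W$ be a positive multiple of $\nabla^{k+1}\varphi(0)z^{k+1}$ with $\|Q\|\le\eta$, and put $x=-\varepsilon v$ with $\varepsilon>0$ small. Then $F_{x,Q}$ agrees with $f$ to order $k$ at $x$. By 4.14,

$$B_k(f,-\varepsilon v)\le f(0)-Q(v)\varepsilon^d+O(\varepsilon^{k+2})$$

with $Q(v)>0$, as required.

*The case $d\le k$.* Let $U$ be the space spanned by the forms of degrees $d+1,\dots,k+1$. We first show that the projection of $\mathcal J$ onto $U$, obtained by discarding terms of lower degree, is all of $U$.

If it is not, this convex cone lies in a half-space $\ell\ge0$ of $U$ with $\ell\ne0$. Let $j$ be the lowest degree on which $\ell$ does not vanish, and use 4.6 to choose $a$ with $\ell((az)^j)\ne0$. For $F\in\mathcal C$, apply the inequality $\ell\ge0$ to the function $z\mapsto F(y+t(az)p+\varepsilon z)$. Let $\varepsilon\to0$, divide by $t^j$, and let $t\downarrow0$. The result is

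$$\ell\big((az)^j\big)\,\nabla^jF(y)p^j\ge0\quad\text{for all }F\in\mathcal C\text{ and }y,p\in\mathbb R^n$$

By the maximality of $d$, it follows that $\nabla^jF(y)p^j$ is always nonpositive and is negative for some $F,y,p$. In particular $j$ is even. For this triple put $\theta(t)=F(y+tp)+F(y-tp)$. Then $\theta^{(j-1)}(0)=0$, $\theta^{(j)}\le0$ and $\theta^{(j)}(0)<0$. So $\theta^{(j-1)}$ is bounded above by a negative constant on $[1,\infty)$, and $\theta(t)\to-\infty$. This contradicts the convexity inequality $\theta\ge2F(y)$. The projection is therefore all of $U$.

Consequently there is $\varphi\in\mathcal C$ of the form

$$\varphi(z)=S(z)-z_1^{k+1}+O(\|z\|^{k+2}),\qquad S\in V_d$$

Fix a small positive multiple $v$ of $e_1$ such that $\tau=S(v)-\varphi(v)>0$. The polynomials $Q_\varepsilon(z)=\varepsilon^dS(z/\varepsilon)$ belong to $W$ and are bounded for $0<\varepsilon\le1$. After multiplying $\varphi$, $S$ and $\tau$ by a small positive constant, we may assume that $\|Q_\varepsilon\|\le\eta$. Put $x=-\varepsilon v$ and

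$$G(y)=F_{x,Q_\varepsilon}(y)+\varepsilon^d\varphi\big((y-x)/\varepsilon\big)$$

Then $G\in\mathcal C$. The second term has the Taylor polynomial $Q_\varepsilon$ of degree $k$ at $x$, so $G$ agrees with $f$ to order $k$ there. By 4.14,

$$B_k(f,-\varepsilon v)\le G(0)=f(0)-\tau\varepsilon^d+O(\varepsilon^{k+2})$$

Hence in both cases $f(0)-B_k(f,x)$ is not $o(\|x\|^d)$. Q.E.D.
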